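# Global extremum seeking without waiting for the steady state: worst-case convergence times for plants with incrementally fading memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled-data global extremum seeking schemes let the plant settle before each measurement, so their convergence time is the product of a number of samples and a waiting time. This paper shows that the product can be avoided when the influence of past inputs fades in the Lipschitz norm ($p=1$) or the $C^p$ norm ($p\ge2$). For every rate of fading and every number $M$ of units with a common steady-state map, the optimal worst-case performance is determined, up to constants if $p=1$ and up to logarithmic factors if $p\ge2$. With $m$ inputs and memory decaying as $s^{-\alpha}$, accuracy $\varepsilon$ takes time $\varepsilon^{-m/p}/M+\varepsilon^{-1/\alpha}$, up to logarithmic factors. The cost of searching and the cost of settling therefore add. The schemes need no knowledge of the gain or the memory of the plant. If only step responses are assumed to settle, the product is shown to be unavoidable.

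*Key words:* Extremum seeking control, global optimisation, fading memory, time-scale separation, multi-unit systems.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Omega$, $\mathbb T$ | The cube $[0,1]^m$ and the torus $\mathbb R^m/\mathbb Z^m$ |
| $\lVert\cdot\rVert$ | The maximum norm of a vector or a list of vectors |
| $\lVert f\rVert_\infty$ | The supremum norm of a function |
| $\lVert\Phi\rVert_{C^p}$ | The supremum of the norms of the multilinear forms $D^j\Phi$, $0\le j\le p$, induced by $\lVert\cdot\rVert$ |
| $\lambda_s$ | $1+\log s$ |
| $c$, $C$ | Positive constants depending only on $m$ and the integer $p\ge1$, unless stated otherwise |
| $a\asymp b$ | $cb\le a\le Cb$ |

## 1 Introduction

Extremum seeking aims to operate a dynamical plant at its best steady state using output measurements alone. In the sampled-data framework of Teel and Popović (2001), an optimisation routine proposes an input, the input is held until the transient is small, and the output is returned as a function value. Nešić et al. (2013) applied this principle to global search in one variable. Khong et al. (2013a) extended it to multivariable, possibly infinite-dimensional plants by means of the DIRECT method (Jones et al., 1993), and to several units probed in parallel; see also Khong et al. (2013b).

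The convergence time of these schemes is a product. Minimising a $p$ times differentiable function of $m$ variables to accuracy $\varepsilon$ takes of order $\varepsilon^{-m/p}$ evaluations in the worst case (Novak, 1988), and each evaluation is preceded by a waiting time $T(\varepsilon)$. The waiting time is logarithmic in $1/\varepsilon$ for exponentially stable plants. It is a power of $1/\varepsilon$ for plants with long memory, such as diffusion into a deep medium.

Existing results do not appear to decide whether this product is intrinsic. Fast extremum seeking relaxes the separation of time scales by exploiting model structure within a gradient scheme (Moase and Manzie, 2012). The complexity theory of global optimisation, including the recent work of Bachoc et al. (2021), Zhao (2026) and Paquier et al. (2026), concerns oracles without memory. Multi-fidelity optimisation (de Montbrun and Gerchinovitz, 2024) can represent waiting as a price paid for accuracy, but it treats each error as arbitrary within its bound. A transient is not arbitrary, since it is produced by inputs that the controller has chosen.

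This paper settles the question for plants with *incrementally fading memory*. The influence of inputs more than $s$ sampling periods old is assumed to be at most $\rho(s)$, in the Lipschitz norm if $p=1$ and in the $C^p$ norm if $p\ge2$ (Definition 6). With $M$ units sharing a steady-state map, the worst-case error after $n$ periods is governed by

$$
\Psi_p(n,M):=\rho(n)+\sum_{s=1}^{n}w_s\Big(\frac{s}{Mn}\Big)^{p/m},\qquad w_s:=\rho(s-1)-\rho(s). \tag{1}
$$

No sampled-data controller, even an adaptive and randomised one, guarantees an error below $c\Psi_p$ (Theorem 14). For $p=1$, the error $16\Psi_1$ is attained after $3n$ periods. For $p\ge2$, the bound is attained up to logarithmic factors in the error and the time (Theorem 12).

For power-law memory, the optimal convergence time is consequently $\varepsilon^{-m/p}/M+T(\varepsilon)$, up to logarithmic factors (Corollary 16). Consider a single unit with $\rho(s)\asymp s^{-\alpha}$. If $\alpha>p/m$, the plant can be optimised as fast as a static map, to within a constant. If $\alpha\le p/m$, the entire global search takes about as long as *one* steady-state measurement. A bound on step responses, which is all that the earlier analyses use, does not permit this saving (Proposition 15).

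The saving comes from the order in which inputs are visited. For $p=1$ the input follows a space-filling curve, a classical device of static global optimisation (Butz, 1968; Strongin and Sergeyev, 2000), used here to keep transients small. For $p\ge2$ the transients are allowed to be much larger than $\varepsilon$. A grid is traversed as the orbit of a cyclic group, which makes the transient a *smooth function of the operating point*. It can then be calibrated on a coarser grid, where longer holds are affordable. This combines three known ideas: the representation of a forced response as a function of an exosystem state (Isidori and Byrnes, 1990), sampling on Lissajous curves (Dencker and Erb, 2017), and multilevel approximation (Heinrich, 1998; Teckentrup et al., 2015).

Section 2 describes the two sweeps, and Section 3 analyses the second under perturbed data. Section 4 introduces the plants and proves convergence. Section 5 treats multiple units and the lower bounds. An example is given in Section 6.

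## 2 The sweeping methods

The problem is to find

$$y^*:=\min_{u\in\Omega}Q(u)$$

for an unknown map $Q$. Time $t=1,2,\dots$ is counted in sampling periods of fixed length. The input $u(t)$ is held on $(t-1,t]$, and a measurement $\tilde y(t)$ is taken at time $t$. Each method is given a budget $n\in\mathbb N$ and a cube $R=u_R+[0,\ell]^m\subset\Omega$. It returns an input $\hat u\in R$ and a value $\hat y$.

Let $\gamma:[0,1]\to R$ be the Hilbert curve. It is surjective and maps consecutive dyadic intervals of length $2^{-mk}$ onto adjacent cubes of side $\ell2^{-k}$ (Strongin and Sergeyev, 2000). Hence

$$\|\gamma(x)-\gamma(x')\|\le4\ell\,|x-x'|^{1/m}. \tag{2}$$

**Algorithm 1** *The Hilbert sweep.*

(i) Apply $u(t)=\gamma(\max\{0,t-n\}/n)$ for $t=1,\dots,2n$.

(ii) Let $\hat t$ minimise $\tilde y(t)$ over $n<t\le2n$. Return $\hat u:=u(\hat t)$ and $\hat y:=\tilde y(\hat t)$.

The second method parametrises $R$ by the surjection $g:\mathbb T\to R$,

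$$g(\theta):=u_R+\ell\,(\sin^2\pi\theta_1,\dots,\sin^2\pi\theta_m).$$

For $k\ge0$, let $N_{k,j}$ be the smallest power of the $j$th prime that is at least $3\cdot2^k$. Put

$$\Gamma_k:=\prod_{j=1}^m\big(N_{k,j}^{-1}\mathbb Z/\mathbb Z\big),\qquad\omega_k:=(N_{k,1}^{-1},\dots,N_{k,m}^{-1}).$$

The grids are nested, and $|\Gamma_k|\le C2^{mk}$. By the Chinese remainder theorem, the points $i\omega_k$, $i=1,\dots,|\Gamma_k|$, enumerate $\Gamma_k$.

Let $\mathcal K_d(x):=\sum_{|j|<d}(1-|j|/d)e^{2\pi\mathrm ijx}\ge0$ be the Fejér kernel. For a function $z$ defined at least on $\Gamma_k$, set $d=2^k$ and define the discrete de la Vallée Poussin mean

$$V_kz(\theta):=\frac1{|\Gamma_k|}\sum_{\zeta\in\Gamma_k}z(\zeta)\prod_{j=1}^m(2\mathcal K_{2d}-\mathcal K_d)(\theta_j-\zeta_j).$$

**Algorithm 2** *The multilevel cyclic sweep.*

(i) Let $K$ be the largest integer with $2^{mK}\le n$. For $0\le k\le K$, set

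$$b_k:=\min\{K+1,(K-k+1)^2\},\qquad\tau_k:=\Big\lceil\frac{2^{m(K-k)}}{b_k}\Big\rceil,\qquad P:=\Big\lceil\frac n{K+1}\Big\rceil.$$

(ii) Run stages $k=0,\dots,K$ in succession. In stage $k$, a local clock $t'$ runs from $1-P$ to $\tau_k|\Gamma_k|$, and the input is $g(\lceil t'/\tau_k\rceil\omega_k)$. Record the measurement at $t'=i\tau_k$ as $z_k(i\omega_k)$, for $i=1,\dots,|\Gamma_k|$.

(iii) Form

$$\hat G:=V_0z_0+\sum_{k=1}^K(V_k-V_{k-1})z_k. \tag{3}$$

Let $\hat\theta$ minimise $\hat G$. Return $\hat u:=g(\hat\theta)$ and $\hat y:=\hat G(\hat\theta)$.

**Remark 1** Since $\sum_k1/b_k\le3$ and $K+1\le n$, Algorithm 2 lasts at most

$$(K+1)P+C\sum_k\big(2^{mK}/b_k+2^{mk}\big)\le Cn$$

periods. On the finest grid, the input changes at every sample.

**Lemma 2** *The operator $V_k$ reproduces trigonometric polynomials of degree at most $2^k$ in each variable, and $\|V_kz\|_\infty\le3^m\max_{\Gamma_k}|z|$.*

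**PROOF.** Averaging over $\Gamma_k$ integrates exactly every trigonometric polynomial of degree less than $3d$ in each variable. The kernel $2\mathcal K_{2d}-\mathcal K_d$ has degree $2d-1$, and its Fourier coefficients equal one up to order $d$. This gives the first claim. The modulus of the product kernel is at most $\prod_j(2\mathcal K_{2d}+\mathcal K_d)(\theta_j-\zeta_j)$, whose average over $\Gamma_k$ is $3^m$. □

## 3 Robustness analysis of the cyclic sweep

Algorithm 2 tolerates perturbations much larger than its target accuracy, provided they have the following form.

**Definition 3** For $A\ge0$, let $\mathcal H(A)$ consist of all functions

$$f(\theta)=\Phi\big(g(\theta-\phi_1),\dots,g(\theta-\phi_J)\big),$$

where $J\in\mathbb N$ and $\phi_1,\dots,\phi_J\in\mathbb T$ are arbitrary, and $\Phi\in C^p(\Omega^J)$ satisfies $\|\Phi\|_{C^p}\le A$.

**Lemma 4** *If $f\in\mathcal H(A)$ and $2^k\ge p$, then $\|f-V_kf\|_\infty\le C(\ell2^{-k})^pA$. The constant does not depend on $J$.*

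**PROOF.** Write $\Phi=\Pi+E$, where $\Pi$ is the Taylor polynomial of degree $p-1$ at $(u_R,\dots,u_R)$. On $R^J$, we have $\|D^jE\|\le\ell^{p-j}A$ for $0\le j\le p$.

Let $a(\theta):=(g(\theta-\phi_1),\dots,g(\theta-\phi_J))$. Its derivatives of orders $1,\dots,p$ are at most $C\ell$ in the maximum norm, whatever $J$ is. By the chain rule, a $p$th partial derivative of $E\circ a$ is a sum of at most $C$ terms. Each consists of some $D^jE$ applied to $j$ derivatives of $a$, and is therefore at most $C\ell^pA$.

Jackson's theorem (Timan, 1963, Section 5.3) states that any $f_0\in C^p(\mathbb T)$ lies within $Cd^{-p}\max_j\|\partial_j^pf_0\|_\infty$ of a trigonometric polynomial of degree at most $d$ in each variable. Apply this to $E\circ a$ with $d=2^k$. The function $\Pi\circ a$ is itself such a polynomial, because $g$ has degree one. Lemma 2 completes the proof. □

**Theorem 5** *Let $2^K\ge p$, and let $G$ differ by a constant from a member of $\mathcal H(A)$. Suppose that $z_k=G+H_k+e_k$ on $\Gamma_k$, where $H_k\in\mathcal H(A_k)$ and $|e_k|\le\eta$. Then (3) satisfies*

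$$\|\hat G-G\|_\infty\le C\ell^p\Big(2^{-Kp}A+\sum_{k=0}^K2^{-kp}A_k\Big)+C\sum_{k:\,2^k<2p}A_k+C(K+1)\eta .$$

**PROOF.** Put $V_{-1}:=0$. The grids are nested, so the contribution of $G$ telescopes:

$$\hat G-G=(V_KG-G)+\sum_{k=0}^K(V_k-V_{k-1})(H_k+e_k).$$

Lemma 4 bounds the first term. If $2^k\ge2p$, it also bounds $H_k-V_kH_k$ and $H_k-V_{k-1}H_k$ by $C\ell^p2^{-kp}A_k$. For the remaining $H_k$, and for all $e_k$, use the norm bound of Lemma 2. □

## 4 Extremum seeking via sweeping

### 4.1 The dynamical plant

Let $\rho:\{0,1,\dots\}\to[0,\infty)$ be nonincreasing and tend to zero, with $\rho(0)>0$. For real $x\ge0$, write $\rho(x):=\rho(\lfloor x\rfloor)$. The weights in (1) satisfy $\rho(s)=\sum_{j>s}w_j$. The waiting time is

$$T(\varepsilon):=\min\{s:\rho(s)\le\varepsilon\}.$$

The next definition is a quantitative, incremental version of fading memory (Boyd and Chua, 1985). Input lists begin with the most recent entry.

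**Definition 6** Consider a plant with a given initial state. Suppose there are a *readout map* $Q:\Omega\to\mathbb R$ and maps $F_t:\Omega^t\to\mathbb R$, with $F_0$ a constant, such that

$$|y(t)-F_t(u(t),\dots,u(1))|\le\rho(t),\qquad|F_t(v,\dots,v)-Q(v)|\le\rho(t) \tag{4}$$

for all inputs, all $v\in\Omega$ and all $t\ge1$.

(i) The plant belongs to $\mathcal P_1(\rho)$ if, for all $0\le s\le t$,

$$|F_t(a)-F_t(a')|\le\rho(s)\|a-a'\| \tag{5}$$

whenever $a$ and $a'$ agree in their first $s$ entries.

(ii) For $p\ge2$, the plant belongs to $\mathcal P_p(\rho)$ if the $F_t$ are of class $C^p$ and, for all $0\le s\le t$,

$$\|F_t-F_s\|_{C^p}\le\rho(s). \tag{6}$$

Here $F_s$ acts on the first $s$ entries of a list.

For a time-invariant plant, the natural choice of $F_t$ is the output after $t$ periods from a reference state. The controller knows neither this state nor the $F_t$. Condition (6) for any $p\ge1$ implies (5), by the mean value theorem applied to $F_t-F_s$. Thus $\mathcal P_p(\rho)\subset\mathcal P_1(\rho)$, and $Q$ is Lipschitz with constant $\rho(0)$.

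Two common families of plants satisfy the definition. The state $x$ may lie in any Banach space.

**Proposition 7** *Let the maps $f,\psi,h$ below be Lipschitz on bounded sets if $p=1$. If $p\ge2$, let them be of class $C^{p+1}$ with derivatives bounded on bounded sets. The constants may depend on the plant.*

*(a) Let $x(t)=f(x(t-1),u(t))$ and $y(t)=h(x(t))$ on a closed, bounded, convex invariant set $X$. Suppose that $f$ is Lipschitz in $x$ with constant $\mu<1$ and, if $p\ge2$, that $\|\partial_xf\|\le\mu$. Then the plant is in $\mathcal P_p(\rho)$ with $\rho(s)=C\bar\mu^s$ for some $\bar\mu<1$.*

*(b) Let $x(t)=x^0(t)+\sum_{j=1}^tA_j\psi(u(t-j+1))$ and $y(t)=h(x(t))$, with linear operators $A_j$. Suppose that $\|x^0(s)\|+\sum_{j>s}\|A_j\|\le\rho(s)$ for all $s\ge0$. Then the plant is in $\mathcal P_p(C\rho)$.*

**PROOF.** (a) Let $F_t$ be the output from a fixed state in $X$. Contraction gives (4). It also gives $|F_t(a)-F_t(a')|\le C\sum_j\mu^{j-1}\|a_j-a'_j\|$, and hence (5).

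For $p\ge2$, adjoin the variational equation

$$\xi^+=\partial_xf\,\xi+\partial_uf\,\upsilon,\qquad\|\upsilon\|\le1,$$

with output $Dh(x)\xi$. The enlarged system leaves $X\times\{\|\xi\|\le\sup\|\partial_uf\|/(1-\mu)\}$ invariant. It is a contraction in the norm $\|x\|+\delta\|\xi\|$ for small $\delta>0$, and it has one derivative fewer. Carry out this enlargement $p$ times in all. The directional derivatives of $F_t$ and $F_s$ up to order $p$ are outputs of the resulting contraction. They are obtained by applying the same $s$ inputs to two states in a bounded set, so they differ by at most $C\bar\mu^s$.

(b) Put $S_t(a):=\sum_{j\le t}A_j\psi(a_j)$ and $F_t:=h\circ S_t$. Conditions (4) and (5) are immediate. For $p\ge2$, we have $\|S_t-S_s\|_{C^p}\le C\rho(s)$. Condition (6) follows on differentiating

$$F_t-F_s=\int_0^1Dh\big(S_s+r(S_t-S_s)\big)(S_t-S_s)\,dr. \qquad □$$

**Lemma 8** *Let the plant be in $\mathcal P_1(\rho)$. Fix $t$ and $v\in\Omega$, and let $d_s$ be the largest distance from $v$ among the $\min\{s,t\}$ most recent inputs. Then*

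$$|y(t)-Q(v)|\le2\rho(t)+\sum_{s\ge1}w_sd_s .$$

*In particular, $|y(t)-Q(v)|\le3\rho(n)$ if the last $n$ inputs equal $v$.*

**PROOF.** Let $a:=(u(t),\dots,u(1))$ and $d_0:=0$. Obtain $a^{(s)}\in\Omega^t$ by clipping each entry of $a$, coordinatewise, to the cube of radius $d_s$ about $v$. Then $a^{(0)}=(v,\dots,v)$ and $a^{(t)}=a$. The lists $a^{(s-1)}$ and $a^{(s)}$ agree in their first $s-1$ entries and differ by at most $d_s-d_{s-1}$. By (5),

$$|F_t(a)-F_t(v,\dots,v)|\le\sum_{s=1}^t\rho(s-1)(d_s-d_{s-1})=\sum_{s\ge1}w_sd_s .$$

Now apply (4). For the last claim, $d_s=0$ for $s\le n$ and $d_s\le1$ otherwise. □

### 4.2 Extremum seeking

The measurements may be corrupted: $|\tilde y(t)-y(t)|\le\nu$ for some $\nu\ge0$. For a sufficiently small constant $c_1=c_1(m,p)\in(0,1]$, define

$$\widetilde\Psi_p(n,M):=\lambda_n\,\rho\Big(\frac{c_1n}{\lambda_n}\Big)+\sum_{s=1}^nw_s\Big(\frac{s\min\{\lambda_n,\lambda_s^2\}}{Mn}\Big)^{p/m}. \tag{7}$$

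This differs from (1) only by logarithms. Indeed, if $n':=\lfloor c_1n/\lambda_n\rfloor\ge1$, splitting the sum at $n'$ gives

$$\widetilde\Psi_p(n,M)\le2\lambda_n^{\max\{1,p/m\}}\,\Psi_p(n',M).$$

**Lemma 9** *Suppose that either*

*(i) the plant is in $\mathcal P_1(\rho)$ and Algorithm 1 is used, or*

*(ii) the plant is in $\mathcal P_p(\rho)$ with $p\ge2$, the budget satisfies $n\ge(2p)^m$, and Algorithm 2 is used.*

*Then*

$$Q(\hat u)-e\le\hat y\le\min_RQ+e, \tag{8}$$

*where, respectively,*

$$e=3\rho(n)+\nu+4\ell\sum_{s=1}^nw_s\Big(\frac sn\Big)^{1/m},$$

$$e=C\lambda_n\Big[\rho\Big(\frac{c_1n}{\lambda_n}\Big)+\nu\Big]+C\ell^p\sum_{s=1}^nw_s\Big(\frac{s\min\{\lambda_n,\lambda_s^2\}}n\Big)^{p/m}.$$

**PROOF.** (i) Let $t=n+i$ with $1\le i\le n$, and let $v=\gamma(x)$ with $(i-1)/n\le x\le i/n$. The curve parameters of the $s$ most recent inputs are within $s/n$ of $x$. By (2), $d_s\le\min\{1,4\ell(s/n)^{1/m}\}$, so Lemma 8 gives $|\tilde y(t)-Q(v)|\le e$. This applies to $v=u(t)$, and every $v\in R$ arises for some $i$. Hence (8) holds.

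(ii) *The transient is a smooth function on the torus.* Define

$$G(\theta):=F_P\big(g(\theta),\dots,g(\theta)\big),\qquad G_k(\theta):=F_P\Big(\big(g(\theta-\lfloor(j-1)/\tau_k\rfloor\omega_k)\big)_{j=1}^P\Big).$$

When $z_k(i\omega_k)$ is recorded, stage $k$ has run for more than $P$ periods. For $j\le P$, its $j$th most recent input is $g(i\omega_k-\lfloor(j-1)/\tau_k\rfloor\omega_k)$. The shift does not depend on $i$, which is the purpose of the cyclic order. By (4) and (6),

$$|z_k-G_k|\le2\rho(P)+\nu\ \text{ on }\Gamma_k,\qquad\|G-Q\circ g\|_\infty\le\rho(P).$$

Let $s:=\min\{\tau_k,P\}$. The lists defining $G_k$ and $G$ agree in their first $s$ entries. Thus $H_k:=G_k-G$ is unchanged when $F_P$ is replaced by $F_P-F_s$ in both. Concatenating the two lists and using (6) shows that $H_k\in\mathcal H(2\rho(s))$, where $\rho(s)\le\rho(\tau_k)+\rho(P)$. Similarly, $G-F_0\in\mathcal H(\rho(0))$.

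Since $2^K>n^{1/m}/2\ge p$, Theorem 5 yields

$$\|\hat G-Q\circ g\|_\infty\le C\ell^p\Sigma+C\sum_{k:\,2^k<2p}\rho(\tau_k)+C(K+1)(\rho(P)+\nu), \tag{9}$$

where

$$\Sigma:=2^{-Kp}\rho(0)+\sum_{k=0}^K2^{-kp}\rho(\tau_k)=\sum_{s\ge1}w_s\Big(2^{-Kp}+\sum_{k:\,\tau_k<s}2^{-kp}\Big).$$

*Evaluation of the bound.* We have $K+1\le2\lambda_n$ and $2^{mK}>2^{-m}n$. Hence $P$, and each $\tau_k$ with $2^k<2p$, is at least $c_1n/\lambda_n$ for a suitable $c_1$. This bounds the last two terms of (9) as required.

The bracket in $\Sigma$ never exceeds $3$, so the indices $s>n$ contribute at most $3\rho(n)$. For $s\le n$, let $k$ be the least index with $\tau_k<s$, or $k=K$ if there is none. The bracket is at most $3\cdot2^{-kp}$. With $j:=K-k$, in either case,

$$2^{mj}\le sb_k\le s(j+1)^2 .$$

As $(j+1)^2\le7\cdot2^{j/2}$, this forces $j+1\le C\lambda_s$. Therefore $b_k\le C\min\{\lambda_n,\lambda_s^2\}$, and

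$$2^{-mk}=2^{mj}2^{-mK}\le Cs\min\{\lambda_n,\lambda_s^2\}/n .$$

Substitution in (9) gives $\|\hat G-Q\circ g\|_\infty\le e$. This implies (8), because $g$ maps onto $R$. □

**Theorem 10** *Run the sweep on $R=\Omega$ and hold $\hat u$ afterwards. In case (i) of Lemma 9,*

$$|y(t)-y^*|\le9\Psi_1(n,1)+2\nu\quad\text{for all }t\ge3n .$$

*In case (ii),*

$$|y(t)-y^*|\le C\widetilde\Psi_p(n,1)+C\lambda_n\nu\quad\text{for all }t\ge Cn .$$

**PROOF.** By (8), $0\le Q(\hat u)-y^*\le2e$. The sweep ends by time $2n$ in case (i), and by time $Cn$ in case (ii) (Remark 1). After $n$ further periods, $|y(t)-Q(\hat u)|\le3\rho(n)$ by Lemma 8. □

**Remark 11** The only design parameter is the budget $n$. Neither algorithm uses $\rho$ or $\nu$, and Algorithm 2 does not use $p$. The proof of Lemma 9 also shows that each sweep identifies the whole readout map with uniform error $e$.

## 5 Extension to multiple units

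### 5.1 Parallel sweeps

Consider $M\ge1$ units in $\mathcal P_p(\rho)$ with inputs $u^i$ and outputs $y^i$. As in Khong et al. (2013a), they share the readout map $Q$, but their dynamics and initial states may differ.

Divide $\Omega$ into cubes of side $\ell:=1/\lfloor M^{1/m}\rfloor$ and assign a separate unit to each cube. Spare units hold an arbitrary input. Run the sweeps simultaneously, select the returned pair $(\hat u,\hat y)$ with the least $\hat y$, and apply this $\hat u$ to all units from then on.

**Theorem 12** *In case (i) of Lemma 9, every unit satisfies*

$$|y^i(t)-y^*|\le16\Psi_1(n,M)+2\nu\quad\text{for all }t\ge3n .$$

*In case (ii), every unit satisfies*

$$|y^i(t)-y^*|\le C\widetilde\Psi_p(n,M)+C\lambda_n\nu\quad\text{for all }t\ge Cn .$$

**PROOF.** Apply the left inequality of (8) to the selected cube, and the right inequality to a cube containing a global minimiser. This gives $Q(\hat u)-y^*\le2e$. Insert $\ell\le2M^{-1/m}$ in $e$, and conclude with Lemma 8 as before. □

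### 5.2 Lower bounds

From now on, $\nu=0$. A *controller* is any measurable rule that chooses the inputs $u^i(t)$ from the earlier samples of all units and a random seed. After $n$ samples it also names a point $\hat u\in\Omega$. It may know $\rho$, $p$ and $n$. Put $\kappa:=1/30$.

**Lemma 13** *Run a controller for $n$ periods with all outputs equal to zero. There is a nonrandom $v\in\Omega$ such that, with probability at least $1/2$, both $\|\hat u-v\|\ge\kappa$ and*

$$\#\{(i,t):t\le n,\ \|u^i(t)-v\|<r\}\le\tfrac12Mn\,(r/\kappa)^m\quad\text{for all }r>0. \tag{10}$$

**PROOF.** Fix the seed. Let $\sigma$ be the counting measure of the applied inputs, which has mass $Mn$. The Hardy–Littlewood maximal inequality states that the centres of open cubes $U$ with $\sigma(U)>a\operatorname{vol}(U)$ form a set of volume at most $3^mMn/a$. See Rudin (1987, Theorem 7.4), whose proof applies to any norm.

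Taking $a=\frac12Mn(2\kappa)^{-m}$ shows that (10) fails on a set of volume at most $2(6\kappa)^m\le2/5$. The points within $\kappa$ of $\hat u$ have volume at most $(2\kappa)^m\le1/15$. The sum is less than $1/2$. Averaging over the seed and applying Fubini's theorem gives $v$. □

The next construction hides a well near $v$ that responds only to a sufficiently long visit. Fix smooth functions $\varphi:\mathbb R^m\to[0,1]$ and $\chi:\mathbb R\to[0,1]$ such that

- $\varphi(0)=1$, and $\varphi(x)=0$ for $\|x\|\ge1$;
- $\chi(1)=1$, and $\chi(x)=0$ for $x\le1/2$.

For $s\in\mathbb N$ and $0<r\le1$, put

$$B_{s,r}(a):=\chi\Big(\frac1s\sum_{j=1}^s\varphi\Big(\frac{a_j-v}r\Big)\Big).$$

The $j$th derivative of the inner average has norm at most $Cr^{-j}$. Hence

$$\|B_{s,r}\|_{C^p}\le C_0r^{-p}, \tag{11}$$

with $C_0\ge1$ independent of $s$. Moreover, $B_{s,r}(a)=0$ unless more than $s/2$ of the entries $a_1,\dots,a_s$ are at distance less than $r$ from $v$.

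Write $\mathbf u(t):=(u(t),u(t-1),\dots)$, where $u(t):=(3,\dots,3)$ for $t\le0$. A plant whose output is a function of finitely many entries of $\mathbf u(t)$ is time-invariant: it is a delay line followed by a static map.

**Theorem 14** *For every $\rho$, $p$, $M$, $n$ and every controller, there is a plant in $\mathcal P_p(\rho)$ with the following property. When all $M$ units are copies of it, with probability at least $1/2$,*

$$Q(\hat u)-y^*\ge c\,\Psi_p(n,M)\qquad\text{and}\qquad y^i(n)-y^*\ge c\,\Psi_p(n,M)\ \text{ for all }i .$$

**PROOF.** It suffices to construct one plant for each of the two terms in (1), and to use the plant for the larger term.

For the first term, let $Q(v):=\pm\rho(n)(v_1-\frac12)$. Let $y(t):=0$ for $t\le n$ and $y(t):=Q(u(t-n))$ for $t>n$. Taking $F_t$ to be this output verifies (4) and (6). The law of $\hat u$ does not depend on the sign, so for one of the signs $Q(\hat u)\ge0$ with probability at least $1/2$. Also $y^i(n)=0$, whereas $y^*=-\rho(n)/2$.

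For the second term, take $v$ from Lemma 13 and set

$$r_s:=\kappa\Big(\frac s{Mn}\Big)^{1/m},\qquad\delta_s:=\frac{w_sr_s^p}{C_0},\qquad y(t):=-\sum_{s=1}^n\delta_sB_{s,r_s}(\mathbf u(t)).$$

Let $F_t$ consist of the terms with $s\le t$. By (11), term $s$ has $C^p$ norm at most $w_s$, and it depends only on the $s$ most recent inputs. Hence (4) and (6) hold, and the plant is in $\mathcal P_p(\rho)$. Its readout map vanishes at distance $\kappa$ or more from $v$, and

$$y^*=Q(v)=-\frac{\kappa^p}{C_0}\sum_{s=1}^nw_s\Big(\frac s{Mn}\Big)^{p/m}.$$

On the event in Lemma 13, for every $s$, at most $s/2$ inputs of the zero-output run are at distance less than $r_s$ from $v$. So all terms vanish along that run. By induction on $t$, the closed loop with this plant reproduces the zero-output run up to time $n$. On this event, therefore, $y^i(n)=0$ and $Q(\hat u)=0$. □

Analyses based on a waiting time, such as that of Khong et al. (2013a, Lemma 13), use only a bound on step responses:

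$$|y(t)-Q(v)|\le\rho(s)\quad\text{whenever the last }s\text{ inputs equal }v. \tag{12}$$

Under this hypothesis alone, the product cannot be improved.

**Proposition 15** *Let $0<\varepsilon\le c\rho(0)$ and $Mn\le c\,(\rho(0)/\varepsilon)^{m/p}\,T(\varepsilon)$. For every controller there is a plant satisfying (12), with $\|Q\|_{C^p}\le\rho(0)$, such that, with $M$ copies of it and with probability at least $1/2$,*

$$Q(\hat u)-y^*=y^i(n)-y^*=\varepsilon\quad\text{for all }i.$$

**PROOF.** Take $v$ from Lemma 13. Let $S:=T(\varepsilon)$, $r:=(C_0\varepsilon/\rho(0))^{1/p}$ and $y(t):=-\varepsilon B_{S,r}(\mathbf u(t))$. The bound on $Q$ follows from (11). After a hold of length $s$, the transient is at most $\varepsilon<\rho(s)$ if $s<S$, and it is zero otherwise. Thus (12) holds.

For small $c$, we have $S\ge1$, $r\le\kappa$ and $Mn(r/\kappa)^m\le S$. The last paragraph of the preceding proof now applies, with $y^*=-\varepsilon$. □

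### 5.3 The optimal convergence time

Let $T^*(\varepsilon)$ be the least $n$ for which some controller guarantees $|y^i(t)-y^*|\le\varepsilon$ for all $i$ and all $t\ge n$. The guarantee must hold for any $M$ units in $\mathcal P_p(\rho)$ with a common readout map. In the rest of the paper, constants may also depend on $\rho$.

**Corollary 16** *Let $\rho(s)=L(1+s)^{-\alpha}$ with $L,\alpha>0$. For small $\varepsilon$, uniformly in $M$,*

$$c\Big(\frac{\varepsilon^{-m/p}}M+\varepsilon^{-1/\alpha}\Big)\le T^*(\varepsilon)\le C\Big(\frac{\varepsilon^{-m/p}}M+\varepsilon^{-1/\alpha}\Big)\log^C\frac1\varepsilon .$$

*The logarithmic factor can be omitted in each of the following cases:*

*(a) $\alpha<1/m$;*

*(b) $p=1$ and $\alpha>1/m$;*

*(c) $\alpha>p/m$ and $M$ is fixed.*

*If $p=M=1$ and $\alpha=1/m$, then $T^*(\varepsilon)\asymp\varepsilon^{-m}\log^m(1/\varepsilon)$. If instead $\rho$ decays exponentially and $M$ is fixed, then $T^*(\varepsilon)\asymp\varepsilon^{-m/p}$.*

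**PROOF.** Since $w_s\asymp s^{-1-\alpha}$,

$$\Psi_p(n,M)\asymp n^{-\alpha}+(Mn)^{-p/m}\quad\text{if }\alpha\ne p/m .$$

If $\alpha=p/m$, the second term acquires the factor $\lambda_n$. Theorem 14 gives $c\Psi_p(T^*,M)\le\varepsilon$, from which the lower bounds follow.

For $p=1$, the upper bounds follow from Theorem 12. So does (a) for every $p$, because $\mathcal P_p(\rho)\subset\mathcal P_1(\rho)$ and $\Psi_1\le Cn^{-\alpha}$ in that case.

For $p\ge2$, (7) gives

$$\widetilde\Psi_p(n,M)\le C\lambda_n^{1+\alpha+p/m}\big(n^{-\alpha}+(Mn)^{-p/m}\big),$$

and Theorem 12 yields the general upper bound. If $\alpha>p/m$, the series $\sum_sw_s(s\lambda_s^2)^{p/m}$ converges and $\lambda_n\rho(c_1n/\lambda_n)=o(n^{-p/m})$. This proves (c).

Both of these facts also hold for exponentially decaying $\rho$. The matching lower bound then follows from $\Psi_p(n,M)\ge\rho(0)(Mn)^{-p/m}$. □

**Remark 17** For power-law memory, and up to logarithms, $M$ units give an $M$-fold speed-up until $M$ reaches $\varepsilon^{-m/p}/T(\varepsilon)$. Further units do not help. This quantifies, for the present classes, the observation of Khong et al. (2013a, Theorem 23) that multiple units converge no slower than one.

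**Remark 18** For exponential memory, the saving over waiting is the factor $\log(1/\varepsilon)$. The constant in front of $\varepsilon^{-m/p}$ still depends on the time constant of the plant. What has been removed is the growth of the time per grid point as $\varepsilon\to0$.

## 6 An example

Let $\vartheta$ solve the heat equation $\partial_t\vartheta=\partial_x^2\vartheta$ on the half-line $x>0$, with bounded initial temperature. The boundary temperature is $\psi(u)$ and the output is $y(t)=h(\vartheta(1,t))$, where $\psi$ and $h$ are unknown and as regular as Proposition 7 requires.

The step response at depth one is $\operatorname{erfc}(1/(2\sqrt t))$, which increases to one. Hence

$$\sum_{j>s}|A_j|=\operatorname{erf}\big(1/(2\sqrt s)\big)\le(\pi s)^{-1/2}.$$

By the maximum principle, the free response obeys the same bound multiplied by the supremum norm of the initial temperature. Proposition 7(b) therefore applies with $\alpha=1/2$, and $T(\varepsilon)\asymp\varepsilon^{-2}$.

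Table 1 compares the orders of the worst-case times over the corresponding classes. The entries follow from Theorems 12 and 14.

**Table 1.** Worst-case convergence times for one unit and $\alpha=1/2$.

| $m$ | $p$ | Waiting $T(\varepsilon)$ before each sample | Optimal time $T^*(\varepsilon)$ |
|---|---|---|---|
| 1 | 1 | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| 2 | 1 | $\varepsilon^{-4}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| 3 | 1 | $\varepsilon^{-5}$ | $\varepsilon^{-3}$ |
| 4 | 2 | $\varepsilon^{-4}$ | between $\varepsilon^{-2}\log^2(1/\varepsilon)$ and $\varepsilon^{-2}\log^3(1/\varepsilon)$ |
| 6 | 2 | $\varepsilon^{-5}$ | $\varepsilon^{-3}$ |

## 7 Concluding remarks

For plants with incrementally fading memory, global extremum seeking does not need a steady-state measurement at every trial point. The quantity (1) describes the best worst-case performance of sampled-data control, up to constants for Lipschitz plants and up to logarithmic factors for smoother ones. Open-loop sweeps followed by a hold attain it. When only step responses are known to settle, the product of sample count and waiting time is necessary.

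Three limitations remain. The logarithmic gap for $p\ge2$ is not closed in general. The constants grow rapidly with $m$. Finally, the results concern the worst case, and adaptive methods such as DIRECT can be faster on favourable readout maps. Combining cyclic sweeps with the pruning of rectangles is a natural next problem, because pruning destroys the group structure that makes the transient smooth.
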